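\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sU}{\mathsf{U}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{theorem*}{Theorem}

\begin{document}

\title{\Large\bf Counting the Losses of Stability under Non-Uniform Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Damping a linear system in a direction $H$ replaces its matrix $A$ by $A+\alpha H$. Uniform damping, along $-I$, is known to be the only kind that never destroys stability. We ask how many times a given direction can destroy it. For a stable real $n\times n$ matrix $H$, let $W(H)$ be the largest number of times that $A+\alpha H$ loses and regains stability as $\alpha$ grows, over all real $A$. Let $\nu(H)$ be the rank of the map $X\mapsto HX-XH$. We prove that $\nu(H)/4\le W(H)\le\nu(H)/2+n/4$, which determines $W(H)$ within a factor of three for every stable non-scalar $H$. If $H$ is stable and differs from a multiple of the identity by a matrix of rank one, then $W(H)=n-1$ exactly, however small the difference. The upper bounds come from the slice--Bennequin inequality and from the iteration of rational maps. The lower bounds are constructive, and they give control problems whose optimal cost rises and falls repeatedly with the damping.
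\end{abstract}

\section{Introduction}

Local search for the optimal decentralized control problem (ODC) must cope with a feasible set that can have exponentially many connected components~\cite{FLconn}. Feng and Lavaei~\cite{FL} proposed to replace the system matrix $A$ by $A-\alpha I$ and to follow the locally optimal controllers as $\alpha$ varies. A similar device, discount annealing, is used to learn stabilizing controllers~\cite{PUS}. These methods rely on the fact that a feasible controller stays feasible when the damping increases. Theorem~5 of~\cite{FL} shows, for $n\ge3$, that no direction other than $-I$ has this property for all systems.

That theorem does not distinguish between the directions it excludes. Suppose that all states are damped at the same rate except one, whose rate is off by one percent. Can a controller become infeasible only once along the way, or many times? Is this direction any better than one with $n$ different rates? This paper shows that the worst-case number of losses is governed by the rank $\nu(H)$ of the commutator map of the direction $H$. For diagonal damping, $\nu(H)$ is the number of ordered pairs of states with different rates. We prove (1) upper and lower bounds within a factor of three of each other for every stable non-scalar direction, and (2) the exact value $n-1$ for stable rank-one perturbations of uniform damping.

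That unequal damping can destabilize a system once is Turing's diffusion-driven instability~\cite{Turing}; see~\cite{VCK} for the design of such instabilities with a prescribed diffusion matrix. The classical upper bounds on the number of changes count the roots of a resultant. They include the bound $n^2$ of Hershkowitz and Schneider~\cite{HS} on changes of inertia, and the bounds of the $D$-decomposition method~\cite{GP}. Counting roots gives a linear bound when $H$ itself has rank one~\cite{BMM}. For a stable $H$, however, the resultant always has full degree, so this method cannot tell a nearly uniform direction from a generic one.

Our upper bounds are closest to work on the zeros of polynomials in $z$ and $\bar z$. Khavinson and \'Swi\k{a}tek~\cite{KS} and Khavinson and Neumann~\cite{KN} bounded the number of solutions of $f(z)=\bar z$, for polynomial and rational $f$, by means of Fatou's theorem on critical points. In the rank-one case their argument allows about $5n/4$ losses, and we reach $n-1$ by also using the dynamics on the real line. Recently Lundberg, Rosen and Zhang~\cite{LRZ} proved that a polynomial of degree $n$ in $z$ and $r<n$ in $\bar z$ with finitely many zeros has at most $(4r+1)n-5r$ of them. The idea of counting such zeros by a genus bound in dimension four is theirs. We adapt it, with the slice--Bennequin inequality in place of the Thom conjecture. Their theorem can exploit the multiplicity of one eigenvalue of $H$, whereas the argument here uses all the multiplicities at once.

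Section~\ref{sec:form} sets up the problem. Section~\ref{sec:general} treats general stable directions and Section~\ref{sec:one} treats nearly uniform ones. Section~\ref{sec:ex} gives examples and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}

A matrix is \emph{stable} if all its eigenvalues have negative real part, and \emph{unstable} if some eigenvalue has positive real part. The same words apply to polynomials and their roots. Given a direction $H\in\bR^{n\times n}$, consider the damped system
\[
\dot x(t)=(A+\alpha H)x(t)+Bu(t),\qquad u(t)=Kx(t),
\]
where $x(0)$ has zero mean and covariance $D_0\succ0$. For a subspace $\mathcal S$ of gains and weights $Q\succeq0$ and $R\succ0$, the damped ODC problem is
\begin{equation}\label{eq:odc}
\begin{aligned}
J^*(\alpha)=\inf_K\quad&\bE\int_0^\infty\left[x^\top Qx+u^\top Ru\right]dt\\
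s.t.\quad&K\in\mathcal S,\quad A+\alpha H+BK\text{ is stable}.
\end{aligned}
\end{equation}
The problem of~\cite{FL} is the case $H=-I$. We assume that $H$ is stable, so that every $K\in\mathcal S$ is feasible for large $\alpha$. To study the feasibility of a fixed controller, we absorb $BK$ into $A$.

\begin{definition}\label{def:W}
The loss number $W(H)$ is the supremum of the integers $k$ for which there are $A\in\bR^{n\times n}$ and real numbers
\begin{equation}\label{eq:alt}
\alpha_0<\beta_1<\alpha_1<\dots<\beta_k<\alpha_k
\end{equation}
such that every $A+\alpha_jH$ is stable and every $A+\beta_jH$ is unstable.
\end{definition}

We may take $\alpha_0=0$ by replacing $A$ with $A+\alpha_0H$. Writing ``not stable'' for ``unstable'' gives the same number, because a small positive multiple of $I$ can be added to $A$. Thus $W(H)+1$ is the largest possible number of connected components of $\{\alpha:A+\alpha H\text{ is stable}\}$. The loss number is invariant under similarity and under positive scaling, and $W(-I)=0$.

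Let $\nu(H)$ be the rank of $X\mapsto HX-XH$. If $H$ is diagonalizable over $\bC$ with eigenvalues $\lambda_1,\dots,\lambda_n$, then
\[
\nu(H)=\#\{(i,j):\lambda_i\ne\lambda_j\}.
\]
In general, let $h_1,\dots,h_n$ be the monic invariant factors of $H$, where $h_{j+1}$ divides $h_j$ and the last ones may equal $1$. By Frobenius' formula~\cite[Ch.~VIII]{Gant}, the matrices commuting with $H$ form a space of dimension $\sum_j(2j-1)\deg h_j$. Equivalently,
\begin{equation}\label{eq:nu}
\nu(H)=2\sum_{j=1}^n e_j,\qquad e_j=\deg(h_1\cdots h_j)-j.
\end{equation}
Here $e_n=0$. If $H$ is not scalar, then $e_j\ge1$ for $j<n$, so $\nu(H)\ge2n-2$. Equality holds when $H-\lambda I$ has rank one for some $\lambda$.

We detect losses of stability through the polynomial
\[
F(s,\alpha)=\det(sI-A-\alpha H).
\]

\begin{definition}
A pair $(\omega,\gamma)\in\bR^2$ is an outward crossing of $F$ if $i\omega$ is a simple root of $F(\cdot,\gamma)$ and the analytic root $s(\alpha)$ with $s(\gamma)=i\omega$ satisfies $\re s'(\gamma)>0$. Inward crossings are defined with the opposite inequality.
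\end{definition}

By the implicit function theorem, any finite set of outward crossings persists under small complex perturbations of the coefficients of $F$.

\begin{lemma}\label{lem:generic}
In Definition~\ref{def:W}, the matrix $A$ can be chosen so that, for each $j=1,\dots,k$, there is an outward crossing $(\omega_j,\gamma_j)$ with $\alpha_{j-1}<\gamma_j<\alpha_j$.
\end{lemma}

\begin{proof}
The conditions on $A$ are open, so we may assume that $A$ has distinct eigenvalues. The eigenvalues of $A+\alpha H$ are then simple and locally analytic outside a finite set $Z$ of real values of $\alpha$. By Sard's theorem, almost every real $\delta$ is neither the real part of an eigenvalue at a point of $Z$ nor a critical value of the real part of an analytic branch. Replace $A$ by $A-\delta I$ for a small such $\delta$. Let $\gamma_j$ be the first value after $\alpha_{j-1}$ at which stability fails. At $\gamma_j$ a simple eigenvalue reaches the imaginary axis from the left. The derivative of its real part is nonzero, hence positive.
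\end{proof}

\section{General Directions}\label{sec:general}

We first bound all the outward crossings, including those that occur while the system is already unstable.

\begin{theorem}\label{thm:cross}
Let $A,H\in\bC^{n\times n}$ with $H$ stable. Then $F$ has at most $\min\{\nu(H),\,n(n-1)/2\}$ outward crossings.
\end{theorem}

The proof is in Appendix~\ref{app:cross}. The term $n(n-1)/2$ is the usual consequence of B\'ezout's theorem, and the new content is the term $\nu(H)$.

To compare with~\cite{LRZ}, let $r=\min_{\lambda\in\bC}\rank(H-\lambda I)$ and let $\lambda$ attain the minimum. In the variable $z=i\omega-\lambda\alpha$, the polynomial $F(i\omega,\alpha)$ has degree $n$ in $z$ and degree at most $r$ in $\bar z$. In general position the inward crossings outnumber the outward ones by $n$, so~\cite{LRZ} allows $2rn-5r/2$ outward crossings. Since $e_j\le\min\{r,n-j\}$, we have $\nu(H)\le2rn-r(r+1)$, which is smaller whenever $r\ge2$.

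The next theorem shows that $\nu(H)$ gives the right order for each individual direction.

\begin{theorem}\label{thm:main}
For every stable $H\in\bR^{n\times n}$,
\[
\frac{\nu(H)}4\le W(H)\le\min\left\{\frac{\nu(H)}2+\frac n4,\ \frac{n^2}4\right\}.
\]
In particular, $\nu(H)/4\le W(H)\le3\nu(H)/4$.
\end{theorem}

\begin{proof}
The lower bound is proved in Appendix~\ref{app:lower}. For the upper bound, take $k$ crossings as in Lemma~\ref{lem:generic}, and suppose that $k_0$ of them have $\omega_j=0$. Because $F$ is real, $(-\omega_j,\gamma_j)$ is also an outward crossing. Theorem~\ref{thm:cross} gives
\[
2k-k_0\le\min\{\nu(H),\,n(n-1)/2\}.
\]
The polynomial $F(0,\alpha)$ has degree $n$ and is positive at every $\alpha_j$. An interval $(\alpha_{j-1},\alpha_j)$ that contains one of its roots therefore contains two, counted with multiplicity. Hence $k_0\le n/2$, and the upper bound follows. For the last assertion, $W(H)=0$ if $H$ is scalar, and $n\le2n-2\le\nu(H)$ otherwise.
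\end{proof}

When $H$ has distinct eigenvalues, $\nu(H)=n(n-1)$, so $W(H)/\nu(H)\to1/4$ as $n\to\infty$. The constant in the lower bound is therefore optimal. The lower bound also contains Theorem~5 of~\cite{FL} for non-scalar $H$: if such a direction preserved stability, so would the stable direction $H-cI$ for large $c$.

Under uniform damping the optimal cost decreases with $\alpha$~\cite[Theorem~1]{FL}. In any other stable direction it can oscillate, even for a fully actuated system.

\begin{corollary}\label{cor:cost}
Let $H\in\bR^{n\times n}$ be stable and not scalar, let $k=W(H)$, and let $M>0$. Take $Q=R=D_0=I$ and any subspace $\mathcal S\subseteq\bR^{n\times n}$ containing $I$. There are a stable $A$, a matrix $B=\epsilon I$ with $\epsilon>0$, and numbers~\eqref{eq:alt} with $\alpha_0=0$ such that $J^*$ is finite everywhere and
\[
\min_jJ^*(\beta_j)>M\max_jJ^*(\alpha_j).
\]
\end{corollary}

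\begin{proof}
Take $A$ from Definition~\ref{def:W} with $\alpha_0=0$. At each $\alpha$, a large negative multiple of $I$ is feasible. At $\alpha_j$ the gain $K=0$ is feasible, so $J^*(\alpha_j)$ is bounded independently of $\epsilon$. At $\beta_j$, choose a unit vector $w$ with $w^*(A+\beta_jH)=\lambda w^*$ and $\re\lambda>0$. Every stabilizing controller satisfies
\[
w^*x(0)=-\epsilon\int_0^\infty e^{-\lambda t}w^*u(t)\,dt.
\]
The Cauchy--Schwarz inequality gives $J^*(\beta_j)\ge2\re\lambda/\epsilon^2$. Now take $\epsilon$ small.
\end{proof}

\section{Nearly Uniform Directions}\label{sec:one}

For rank-one perturbations of uniform damping, the loss number can be found exactly.

\begin{theorem}\label{thm:one}
Let $n\ge2$, let $H\in\bR^{n\times n}$ be stable, and suppose that $H-\lambda I$ has rank one for some real $\lambda$. Then $W(H)=n-1$.
\end{theorem}

The proof is in Appendix~\ref{app:one}. Here $W(H)=\nu(H)/2$, while the ratio $W(H)/\nu(H)$ approaches $1/4$ for distinct eigenvalues. Thus upper and lower bounds that are constant multiples of $\nu(H)$ must differ by a factor of at least two.

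The theorem also describes an undamped ODC problem in which all agents share one local gain and one actuator differs in strength from the others.

\begin{corollary}
Let $n\ge2$, $B=\diag(1,\dots,1,\mu)$ with $0<\mu\ne1$, $\mathcal S=\{cI:c\in\bR\}$, and $Q\succ0$. For every real $A$, the feasible set of the undamped problem has at most $n$ connected components. For some real $A$ it has exactly $n$, and each contains a locally optimal controller.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:one} to $H=-B$ with $\alpha=-c$. The cost has compact lower-level sets~\cite{Toivonen}, so it attains a minimum on each component.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{An extremal system with three states}

Consider
\[
A=\begin{bmatrix}0&1&0\\-7&11&1\\84&-130&-12\end{bmatrix},\qquad H=-\diag(1,1,2).
\]
Then $F(s,\alpha)=s^3+a_1s^2+a_2s+a_3$ with
\[
a_1=4\alpha+1,\qquad a_2=5\alpha^2-9\alpha+5,\qquad a_3=2\alpha(\alpha-2)(\alpha-3),
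\]
and $a_1a_2-a_3=(6\alpha-5)(3\alpha^2-\alpha-1)$. By the Routh--Hurwitz criterion, $A+\alpha H$ is stable exactly for
\[
\alpha\in\left(0,\tfrac{1+\sqrt{13}}6\right)\cup\left(\tfrac56,2\right)\cup(3,\infty).
\]
Stability is lost first through a complex pair and then through a real eigenvalue. These two losses attain the value in Theorem~\ref{thm:one}.

\subsection{Diagonal damping of one hundred states}

For $n=100$ and positive damping rates, Theorems~\ref{thm:main} and~\ref{thm:one} give the following values. B\'ezout's theorem alone gives the upper bound $2500$ in every row.

\begin{center}
\begin{tabular}{lrc}
\toprule
Damping rates & $\nu(H)$ & $W(H)$\\
\midrule
all equal & $0$ & $0$\\
two rates, on $99$ states and $1$ state & $198$ & $99$\\
two rates, on $95$ states and $5$ states & $950$ & between $238$ and $500$\\
all distinct & $9900$ & between $2475$ and $2500$\\
\bottomrule
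\end{tabular}
\end{center}

\section{Conclusion}\label{sec:concl}

For a stable damping direction, the worst-case number of losses of stability is comparable to the rank of its commutator map. One mistuned positive rate permits exactly $n-1$ losses. For diagonal damping, the bounds depend on which rates coincide and not on how close the others are. They are worst-case statements over all real system matrices, with no restriction on norm or sparsity. We have not determined the exact value of $W(H)$ in general, and we do not know whether $W(H)\le\nu(H)/2$ always holds.

\appendix

\section{The number of outward crossings}\label{app:cross}

The proof uses the following theorem of Rudolph, which rests on the work of Kronheimer and Mrowka~\cite{KM}.

\begin{lemma}[Slice--Bennequin inequality~\cite{Rudolph}]\label{lem:sb}
Let $\Sigma$ be a compact oriented surface without closed components, smoothly and properly embedded in the four-ball. If its boundary is the closure of a braid with $n$ strands and exponent sum $e$, then its Euler characteristic satisfies $\chi(\Sigma)\le n-e$.
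\end{lemma}

Applying the lemma to the mirror image as well gives $\chi(\Sigma)\le n-|e|$, so the sign convention for $e$ does not matter. If the strands are the graphs of pointwise distinct functions $Y_1,\dots,Y_n$ from a circle to $\bC$, then $e$ is twice the sum, over $i<j$, of the winding numbers of $Y_i-Y_j$.

\begin{theorem*}
Let $A,H\in\bC^{n\times n}$ with $H$ stable. Then $F$ has at most $\min\{\nu(H),\,n(n-1)/2\}$ outward crossings.
\end{theorem*}

\begin{proof}
If $H$ is scalar, every eigenvalue moves to the left and there is no outward crossing. Assume that $H$ is not scalar and write $\nu=\nu(H)$. Since finite sets of outward crossings persist, it suffices to prove the bound for polynomials arbitrarily close to $F$.

\emph{Step 1: general position.} The matrix $H$ is similar to the direct sum of the companion matrices of its invariant factors. Write $h_j=\phi_j\phi_{j+1}\cdots\phi_n$ with $\phi_j$ monic, and perturb the $\phi_j$ so that their product has simple roots. The perturbed $h_j$ still form a divisibility chain with the same degrees. The perturbed matrix is therefore diagonalizable and has the same $\nu$ by~\eqref{eq:nu}. After a similarity we may thus assume that $H=\diag(\lambda_1,\dots,\lambda_n)$.

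Perturb $A$ so that, for each eigenvalue $\lambda$ of $H$, the corresponding diagonal block $A_\lambda$ has distinct eigenvalues. Let $\ell<n$ be the size of this block. For any constant $\epsilon$, the expression
\[
\alpha^{\ell-n}\bigl(F(\lambda\alpha+z,\alpha)-\epsilon\bigr)
\]
is a polynomial in $z$ and $1/\alpha$. At $1/\alpha=0$ it is a nonzero multiple of $\det(zI-A_\lambda)$. By the implicit function theorem, the roots of $F-\epsilon$ for large complex $\alpha$ are holomorphic functions
\begin{equation}\label{eq:branches}
s_j(\alpha)=\lambda_j\alpha+a_j+O(1/\alpha),\qquad j=1,\dots,n,
\end{equation}
where the pairs $(\lambda_j,a_j)$ are distinct. Choose a small regular value $\epsilon$ of $F$, so that the curve $C=\{F=\epsilon\}\subset\bC^2$ is smooth.

Define the involution $\sigma(s,\alpha)=(-\bar s,\bar\alpha)$. Its fixed set is the plane $\Pi=i\bR\times\bR$, and $\sigma C$ is again a smooth complex algebraic curve. For $v\in\bR\times i\bR$ we have $\sigma(C+v)=\sigma C-v$. This curve is transverse to $C+v$ whenever $2v$ is a regular value of the map
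\[
C\times\sigma C\to\bC^2,\qquad(p,q)\mapsto q-p.
\]
The critical values lie in a proper complex algebraic subset of $\bC^2$, and such a subset meets $\bR\times i\bR$ in a nowhere dense set. After a small translation, which preserves the form of~\eqref{eq:branches}, we may therefore assume that $C$ and $\sigma C$ are transverse.

\emph{Step 2: intersections and Euler characteristic.} Both curves have degree $n$. Their asymptotic slopes are the numbers $\lambda_j$ and $-\bar\lambda_j$, which lie in opposite open half planes. The curves thus have no common point at infinity, and by B\'ezout's theorem they meet in exactly $n^2$ points. These include the points of $C\cap\Pi$, whose number we denote by $N$.

At a point of $C\cap\Pi$, the tangent line $T$ of $C$ satisfies $T\cap\sigma T=\{0\}$. Hence
\begin{equation}\label{eq:transverse}
T\cap(i\bR\times\bR)=T\cap(\bR\times i\bR)=\{0\}.
\end{equation}
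In particular $(i,0)\notin T$, so the root $s$ is simple. Also $(s',1)\notin\Pi$, so $\re s'\ne0$. Each of the $N$ points is therefore an inward or an outward crossing. All $n$ roots lie in the right half plane as $\alpha\to-\infty$, and in the left half plane as $\alpha\to+\infty$. If $k$ is the number of outward crossings, it follows that
\begin{equation}\label{eq:N}
N=n+2k.
\end{equation}
The inequality $N\le n^2$ now gives $k\le n(n-1)/2$.

By~\eqref{eq:branches}, the discriminant $\prod_{i\ne j}(s_i-s_j)$ has degree $\nu$ in $\alpha$. Since $C$ is smooth, a point where the projection to $\alpha$ has local degree $d$ contributes $d-1$ to the order of vanishing of the discriminant. The Riemann--Hurwitz formula gives
\begin{equation}\label{eq:chi}
\chi(C)=n-\nu.
\end{equation}

\emph{Step 3: the braid at infinity.} Introduce the real-linear coordinates
\[
x=\re\alpha+i\im s,\qquad y=\re s+i\im\alpha.
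\]
Then $\sigma(x,y)=(x,-y)$, and the fibers of $\Phi(x,y)=(x,y^2)$ are the orbits of $\sigma$. On the line $s=\lambda_j\alpha$, the real-linear map $\alpha\mapsto x$ has determinant $\re\lambda_j<0$. Identifying $\bC$ with $\bR^2$, we can write this line as $y=M_jx$, where
\[
M_j=\frac1{\re\lambda_j}\begin{bmatrix}|\lambda_j|^2&-\im\lambda_j\\-\im\lambda_j&1\end{bmatrix}.
\]
Direct calculation gives
\begin{equation}\label{eq:dets}
\det(M_i+M_j)=\frac{|\lambda_i+\bar\lambda_j|^2}{\re\lambda_i\,\re\lambda_j},\qquad
\det(M_i-M_j)=-\frac{|\lambda_i-\lambda_j|^2}{\re\lambda_i\,\re\lambda_j}.
\end{equation}

The remainders in~\eqref{eq:branches} tend to zero together with their derivatives. Hence $x$ is a proper function on $C$, and for large $\rho$ the part of $C$ over $|x|\ge\rho$ consists of $n$ smooth graphs
\[
y_j(x)=M_jx+b_j+o(1).
\]
If $i\ne j$ and $\lambda_i=\lambda_j$, then $b_i\ne b_j$, because the asymptotes are distinct. Take $\rho$ so large that all of $C\cap\sigma C$ lies over $|x|<\rho$, and let $\Sigma=C\cap\{|x|\le\rho\}$. This is a compact oriented surface with $\chi(\Sigma)=\chi(C)$. It has no closed component, since an affine curve has none. Its $n$ boundary circles all run around $|x|=\rho$ in the same sense, because the numbers $\re\lambda_j$ have the same sign.

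For large $\rho$ and $i\ne j$, neither $y_i+y_j$ nor $y_i-y_j$ vanishes on $|x|=\rho$. By~\eqref{eq:dets}, the sum has winding number $1$. The difference has winding number $-1$ if $\lambda_i\ne\lambda_j$. Otherwise it is close to the nonzero constant $b_i-b_j$ and has winding number $0$. Thus $y_i^2-y_j^2$ has winding number $1$ if $\lambda_i=\lambda_j$, and $0$ if not. Consequently $\Phi(\partial\Sigma)$ is a closed braid with $n$ strands and exponent sum
\begin{equation}\label{eq:exp}
e=2\,\#\{i<j:\lambda_i=\lambda_j\}=n^2-n-\nu.
\end{equation}

\emph{Step 4: the genus bound.} The restriction of $\Phi$ to $\Sigma$ is an immersion. Indeed, $\Phi$ is a local diffeomorphism off $\Pi$. On $\Pi$ the kernel of its derivative is $\bR\times i\bR$, which meets $T$ trivially by~\eqref{eq:transverse}.

Two distinct points of $\Sigma$ have the same image exactly when they form a pair $\{p,\sigma p\}$ in $(C\cap\sigma C)\setminus\Pi$. The image therefore has $(n^2-N)/2$ double points, all transverse and interior, and no other singularities. In a small ball around a double point, the two sheets are discs bounding an oriented Hopf link. Replace them by an oriented annulus with the same boundary. This lowers the Euler characteristic by $2$ and creates no closed component.

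We obtain an embedded surface in a large bidisc $\{|x|\le\rho\}\times\{|Y|\le\rho'\}$, which becomes a four-ball after its corners are rounded. Lemma~\ref{lem:sb}, together with~\eqref{eq:chi} and~\eqref{eq:exp}, gives
\[
(n-\nu)-(n^2-N)\le n-(n^2-n-\nu).
\]
This says that $N\le n+2\nu$. By~\eqref{eq:N}, $k\le\nu$.
\end{proof}

\section{Construction of systems with many losses}\label{app:lower}

We say that the family $A+\alpha H$ \emph{displays} a word in the letters $\sS$ and $\sU$ if, at some increasing sequence of values of $\alpha$, it is stable or unstable as the letters prescribe. The first lemma concatenates two words by separating time scales, in the manner of Fisher and Fuller~\cite{FF}.

\begin{lemma}\label{lem:glue}
Let $H'$ be the leading $\ell\times\ell$ block of $H$, let $A''$ be stable of size $n-\ell$, and set $A_\epsilon=\diag(\epsilon A',A'')$. Suppose that $A'+\alpha H'$ displays $w'$, and that $A_0+\alpha H$ displays $w$ at positive values of $\alpha$. Then $A_\epsilon+\alpha H$ displays $w'w$ for all small $\epsilon>0$.
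\end{lemma}

\begin{proof}
The word $w$ persists at the same values of $\alpha$, by continuity. For fixed $\tau$, dividing the first $\ell$ rows by $\epsilon$ shows that
\[
\epsilon^{-\ell}\det(\epsilon sI-A_\epsilon-\epsilon\tau H)\longrightarrow\det(sI-A'-\tau H')\det(-A'')
\]
coefficientwise as $\epsilon\to0$. Thus $\ell$ eigenvalues of $A_\epsilon+\epsilon\tau H$, after division by $\epsilon$, converge to those of $A'+\tau H'$. The others converge to the eigenvalues of $A''$. Hence $w'$ is displayed at values of $\alpha$ of order $\epsilon$, and these precede the values used for $w$.
\end{proof}

The second lemma provides the word for a single time scale. Call a polynomial \emph{marginal} if it is $s$ times a stable polynomial. The constant $1$ counts as stable.

\begin{lemma}\label{lem:locus}
Let $p$ be a real monic polynomial of degree $e+1\ge1$, and let $k=\lfloor e/2\rfloor$.
\begin{itemize}
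\item[(a)] If $p$ is stable or marginal, there are a stable real monic $g$ of degree $e$ and gains $0<\kappa_0<\dots<\kappa_{2k}$ such that $p+\kappa_jg$ is stable for even $j$ and unstable for odd $j$.
\item[(b)] If $p$ is stable and $e$ is odd, the same holds with a marginal $g$.
\end{itemize}
\end{lemma}

\begin{proof}
To a real polynomial $g$ of degree at most $e$, associate $G=g/p$ and the polynomial $N$ of degree at most $e$ defined by
\[
\im\bigl(p(i\omega)\overline{g(i\omega)}\bigr)=\omega N(\omega^2).
\]
The coefficients of degree $e$ in $g$ and $N$ agree, and
\begin{equation}\label{eq:N0}
\im G(i\omega)=-\frac{\omega N(\omega^2)}{|p(i\omega)|^2},\qquad N(0)=p'(0)g(0)-p(0)g'(0).
\end{equation}
If $N=0$, then $G$ is even. Its poles lie in the open left half plane, apart from at most a simple pole at $0$, so evenness leaves it with no poles. As $G$ is strictly proper, $g=0$. The linear map $g\mapsto N$ is therefore bijective, and we may prescribe $N$.

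Let $\vartheta$ be the image under $x=\omega^2$ of the measure $\frac2\pi\omega^2|p(i\omega)|^{-2}d\omega$ on $(0,\infty)$. It integrates polynomials of degree at most $e-1$. If $p$ is stable, it also integrates $1/x$. The function $sG(s)$ is bounded and holomorphic on the closed right half plane, and its real part on the axis is $\omega^2N(\omega^2)/|p(i\omega)|^2$. The Schwarz integral formula gives
\[
G(s)=\int\frac{N(x)}{s^2+x}\,d\vartheta(x),\qquad\re s>0.
\]
Let $\re s\downarrow0$ with $\im s=\sqrt\xi$ fixed. Since $|s^2+x|\ge|x-\xi|$, dominated convergence yields
\begin{equation}\label{eq:G}
G(i\sqrt\xi)=\int\frac{N(x)}{x-\xi}\,d\vartheta(x)
\end{equation}
whenever $\xi$ is a positive root of $N$, and also for $\xi=0$ when $p$ is stable.

Put $\psi(y)=\prod_{j=1}^{2k}(1-y/j)$ and let $\eta>0$ be small. In case (a), prescribe
\[
N(x)=\psi(\eta x)(1+\eta x)^{e-2k}.
\]
Then $g(0)>0$. For marginal $p$ this follows from~\eqref{eq:N0}. For stable $p$ it follows from~\eqref{eq:G}, because $G(0)\to\int x^{-1}d\vartheta$ as $\eta\to0$.

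In case (b), prescribe
\[
N(x)=(x-\xi_0)\psi(\eta x),\qquad
\xi_0=\frac{\int\psi(\eta x)\,d\vartheta}{\int\psi(\eta x)x^{-1}\,d\vartheta}.
\]
As $\eta\to0$, the number $\xi_0$ tends to $\xi_*=\int d\vartheta\big/\int x^{-1}d\vartheta>0$. By~\eqref{eq:G}, $g(0)=0$ and $G(i\sqrt{\xi_0})=\int\psi(\eta x)\,d\vartheta>0$. By~\eqref{eq:N0}, $g'(0)\ne0$.

In both cases $g$ has degree $e$ and a positive leading coefficient. The remaining positive roots of $N$ are $\xi_j=j/\eta$ for $1\le j\le2k$. If $k\ge1$, then~\eqref{eq:G} gives
\[
G(i\sqrt{\xi_j})=-\frac\eta j\int\frac{N(x)}{1-\eta x/j}\,d\vartheta=-\frac\eta j\,(c+o(1)).
\]
Here $c=\int d\vartheta>0$ in case (a). In case (b), $c=\int(x-\xi_*)\,d\vartheta$, which is finite because $e\ge3$ and positive by the Cauchy--Schwarz inequality. For small $\eta$, the numbers $\kappa_j^*=-1/G(i\sqrt{\xi_j})$ are therefore positive and strictly increasing in $j$.

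Now follow the roots of $p+\kappa g$ for $\kappa>0$. This polynomial is stable for small $\kappa$; when $p$ is marginal, the root at the origin leaves with velocity $-g(0)/p'(0)<0$. No root equals zero for $\kappa>0$. Roots lie on the imaginary axis only at $\kappa=\kappa_j^*$, where they are $\pm i\sqrt{\xi_j}$. By~\eqref{eq:N0},
\[
\re G'(i\sqrt{\xi_j})=-\frac{2\xi_jN'(\xi_j)}{|p(i\sqrt{\xi_j})|^2},
\]
which is nonzero and has sign $(-1)^{j+1}$. These roots are thus simple, and they move with velocity $1/(\kappa^2G')$. The number of roots in the right half plane therefore runs through $0,2,0,\dots,2,0$, and we choose one $\kappa_j$ in each of the $2k+1$ intervals.

Finally, $g+p/\kappa$ is stable for large $\kappa$, so the roots of $g$ lie in the closed left half plane. There is no root $i\omega\ne0$, because $G$ is nonzero at the points of the axis where $N(\omega^2)=0$ and $\omega\ne0$. Hence $g$ is stable in case (a) and marginal in case (b). A positive rescaling makes it monic.
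\end{proof}

\begin{theorem*}
For every stable $H\in\bR^{n\times n}$, we have $W(H)\ge\nu(H)/4$.
\end{theorem*}

\begin{proof}
The invariant factors $h_j$ are stable. Set $g_0=1$. For $j=1,\dots,n$, let $p_j=g_{j-1}h_j$, which has degree $e_j+1$. Obtain $g_j$ from Lemma~\ref{lem:locus}(b) if $p_j$ is stable and $e_j$ is odd, and from Lemma~\ref{lem:locus}(a) otherwise. Call $j$ \emph{special} in the first case, and let $d$ be the number of special indices. Since $e_n=0$, the index $n$ is not special. An index with $e_j$ odd is either special or immediately follows a special index. There are therefore at most $2d$ such indices.

Subtract a small positive constant from each nonconstant $g_j$, chosen so that $g_j$ becomes coprime to $h_1$, and update $p_{j+1}=g_jh_{j+1}$. The stability or instability of $p_j+\kappa g_j$ at the finitely many chosen gains is unchanged. If $j$ is special, then now $g_j(0)<0$, so $p_{j+1}$ has a positive root.

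Write $\Gamma(p)$ for the companion matrix of $p$, which is empty if $p=1$, and set
\[
H_j=\Gamma(p_j)\oplus\Gamma(h_{j+1})\oplus\dots\oplus\Gamma(h_n).
\]
This matrix has size $n-j+1$, and $H_1$ is similar to $H$. The block $\Gamma(p_j)$ represents multiplication by $s$ on $\bR[s]/(p_j)$. In the basis $1,s,\dots,s^{e_j-1},g_j$, its leading block of size $e_j$ is $\Gamma(g_j)$; compare~\cite{FaLe}. Use this basis, and move the vector $g_j$ to the last position in the basis for $H_j$. For $j<n$, the leading block of $H_j$ of size $n-j$ is then
\[
\Gamma(g_j)\oplus\Gamma(h_{j+1})\oplus\dots\oplus\Gamma(h_n).
\]
It is similar to $H_{j+1}$, because $g_j$ and $h_{j+1}$ are coprime.

In this basis take $A_0=\diag(0,\dots,0,-1)$. For $\alpha>0$,
\[
\det(\alpha sI-A_0-\alpha H_j)=\alpha^{n-j+1}\bigl(p_j(s)+\alpha^{-1}g_j(s)\bigr)h_{j+1}(s)\cdots h_n(s).
\]
Hence $A_0+\alpha H_j$ displays the word $w_j=(\sS\sU)^{\lfloor e_j/2\rfloor}\sS$ at positive values of $\alpha$. If $j-1$ is special, the family is also unstable for large $\alpha$, and we append a further $\sU$ to $w_j$.

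Apply Lemma~\ref{lem:glue} for $j=n-1,\dots,1$ in turn. This gives a real $A$ for which $A+\alpha H$ displays $w_nw_{n-1}\cdots w_1$. Every $w_j$ begins with $\sS$, and $w_1$ ends with $\sS$, so every $\sU$ stands between two letters $\sS$. By~\eqref{eq:nu},
\[
W(H)\ge\sum_{j=1}^n\left\lfloor\frac{e_j}2\right\rfloor+d\ge\frac12\sum_{j=1}^ne_j=\frac{\nu(H)}4.\qedhere
\]
\end{proof}

\section{The exact count for nearly uniform damping}\label{app:one}

\begin{theorem*}
Let $n\ge2$, let $H\in\bR^{n\times n}$ be stable, and suppose that $H-\lambda I$ has rank one for some real $\lambda$. Then $W(H)=n-1$.
\end{theorem*}

The number $\lambda$ is an eigenvalue of $H$, so it is negative. After scaling, $H=-I+E$ with $\rank E=1$, and stability means that $\mu=1-\tr E$ is positive. Real matrices of rank one with the same size and trace are similar. We write $H_{n,\mu}$ for any such $H$, and we also allow $n=1$ when $\mu\ne1$. The theorem follows from Lemmas~\ref{lem:onelower} and~\ref{lem:oneupper}.

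\begin{lemma}\label{lem:onelower}
$W(H_{n,\mu})\ge n-1$.
\end{lemma}

\begin{proof}
The case $n=1$ is trivial, and the case $n=2$ follows from $W\ge\nu/4=1/2$. For $n\ge3$ we show that $W(H_{n,\mu})\ge W(H_{n-2,\mu'})+2$ for some $\mu'>1$. The lemma then follows by induction.

For parameters $c>0$ and $\delta\ge0$, let
\[
p(z)=z(z^2+2\mu z+c),\qquad q(z)=z^2+2\mu z+c-\mu\bigl((z-1)^2-\delta\bigr).
\]
Let $A_3$ be the companion matrix of $p$ in last-row form. Let $E_3$ have the coefficients of $q$, in increasing degree, in its last row and zeros elsewhere. Then $E_3$ has rank one and trace $1-\mu$. With $H_3=-I+E_3$, the characteristic polynomial of $A_3+\alpha H_3$ is
\[
p(s+\alpha)-\alpha q(s+\alpha)=s^3+a_1s^2+a_2s+a_3,
\]
where
\[
a_1=(2+\mu)\alpha+2\mu,\qquad a_2=(1+2\mu)\alpha^2+c,\qquad a_3=\mu\alpha\bigl((\alpha-1)^2-\delta\bigr).
\]

First let $\delta=0$ and put $\theta(\alpha)=a_3/a_1-(1+2\mu)\alpha^2$, which does not depend on $c$. For $0<\alpha\ne1$, the Routh--Hurwitz criterion shows that the cubic is stable if $\theta(\alpha)<c$ and unstable if $\theta(\alpha)>c$. We have $\theta(0)=0$, $\theta'(0)=1/2$ and $\theta(1)<0$. Choose $\beta\in(0,1)$ with $\theta(\beta)>0$, and then $0<c<\min\{\theta(\beta),\mu\}$. The cubic is stable for small $\alpha>0$, unstable at $\beta$, and stable just before and just after $1$. Fix four such values. A small $\delta>0$ preserves their behavior and makes $a_3$ negative at $\alpha=1$. The family then displays $\sS\sU\sS\sU\sS$ at positive values of $\alpha$.

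Change the basis so that $A_3=\diag(0,A'')$, where $A''$ has the stable characteristic polynomial $z^2+2\mu z+c$. Denote the $(1,1)$ entry of $H_3$ in this basis by $-\mu'$. Then
\[
a_3=\det(-A_3-\alpha H_3)=c\mu'\alpha+O(\alpha^2).
\]
Thus $\mu'=\mu(1-\delta)/c$, which exceeds $1$ for small $\delta$.

We may take $H_{n,\mu}=(-I_{n-3})\oplus H_3$. Its leading block of size $n-2$ is $H_{n-2,\mu'}$. The family $\diag(0_{n-2},A'')+\alpha H_{n,\mu}$ displays $\sS\sU\sS\sU\sS$ at positive values of $\alpha$, so Lemma~\ref{lem:glue} adds two losses to those of $H_{n-2,\mu'}$.
\end{proof}

For the upper bound we use the following classical facts. A rational map of degree $d\ge2$ has $2d-2$ critical points on the Riemann sphere, counted with multiplicity.

\begin{lemma}[{\cite[Lemma~8.5 and Theorem~8.6]{Milnor}}]\label{lem:fatou}
Let $f$ be a rational map of degree at least two. The basin of every attracting cycle contains a critical point. Moreover, suppose that $f(z_0)=z_0\in\bC$ and $0<|f'(z_0)|<1$. Let $\Psi$ be the unique holomorphic germ with $\Psi(0)=z_0$, $\Psi'(0)=1$ and $f(\Psi(\zeta))=\Psi(f'(z_0)\zeta)$. Then $\Psi$ continues analytically to a disc centered at $0$, extends to a continuous injection of the closed disc into the basin of $z_0$, and maps some boundary point of the disc to a critical point of $f$.
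\end{lemma}

\begin{lemma}\label{lem:oneupper}
$W(H_{n,\mu})\le n-1$.
\end{lemma}

\begin{proof}
Take $A$ and $k\ge1$ outward crossings $(\omega_j,\gamma_j)$ as in Lemma~\ref{lem:generic}. We attach to each crossing an attracting cycle of a rational map, and then two critical points of that map.

\emph{Step 1: the rational map.} Since $E$ has rank one, in the variable $z=s+\alpha$ we have
\[
F(s,\alpha)=p(z)-\alpha q(z).
\]
Here $p$ and $q$ are real, $p$ is monic of degree $n$, and $q=(1-\mu)z^{n-1}+\cdots$ has degree at most $n-1$. Put $z_j=\gamma_j+i\omega_j$. Differentiating along the simple root $z(\alpha)=s(\alpha)+\alpha$ gives $(p'-\alpha q')(1+s')=q$, so $q(z_j)\ne0$. Define
\[
\phi=p/q,\qquad f(z)=2\phi(z)-z.
\]
Then $\phi(z(\alpha))=\alpha$ near $\gamma_j$, and hence
\[
f(z_j)=\bar z_j,\qquad|f'(z_j)|=\left|\frac{1-s'(\gamma_j)}{1+s'(\gamma_j)}\right|<1.
\]
As $f$ is real, $\{z_j,\bar z_j\}$ is an attracting cycle of period one or two. These cycles have different real parts, so their basins are disjoint.

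As $z\to\infty$, the ratio $|f(z)/z|$ tends to $(1+\mu)/|1-\mu|\in(1,\infty]$. Thus $\infty$ is another attracting fixed point. A map of degree one has at most one attracting cycle, so $2\le\deg f\le n$.

\emph{Step 2: a consequence of stability.} Suppose that $z_j=\gamma_j$ is real. We claim that there is no $y\in(\gamma_j,+\infty]$ such that
\begin{equation}\label{eq:forbidden}
f\text{ is finite on }[\gamma_j,y)\quad\text{and}\quad f(z)\to-\infty\text{ as }z\uparrow y.
\end{equation}
Otherwise $\phi=(f+z)/2$ also tends to $-\infty$; for $y=+\infty$ this uses $\lim|f(z)/z|>1$. Since $\phi(\gamma_j)=\gamma_j>\alpha_{j-1}$, there is then a $z>\gamma_j$ with $\phi(z)=\alpha_{j-1}$. This makes $z-\alpha_{j-1}$ a positive eigenvalue of the stable matrix $A+\alpha_{j-1}H$, a contradiction.

\emph{Step 3: cycles that attract a non-real critical point.} Write $\hat\bR=\bR\cup\{\infty\}$. Each basin is symmetric under conjugation. If the basin of the $j$-th cycle contains a critical point outside $\hat\bR$, assign to $j$ this point and its conjugate. By Lemma~\ref{lem:fatou} this covers all non-real cycles, because $\hat\bR$ is closed and is mapped into itself.

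For each remaining $j$, the point $z_j$ is real, and so are all the critical points in its basin. Let $I_j$ be the connected component containing $z_j$ of the intersection of that basin with $\bR$. The intervals $I_j$ are disjoint. They contain no pole, since $\infty$ is fixed, and so $f(I_j)\subseteq I_j$.

Each $I_j$ contains a critical point. This is clear if $f'(z_j)=0$. Otherwise take $\Psi$ and a critical point $\Psi(\zeta)$ from Lemma~\ref{lem:fatou}. By uniqueness, $\Psi$ commutes with conjugation. As $\Psi(\zeta)$ is real and $\Psi$ is injective, $\zeta$ is real. The image of the segment from $0$ to $\zeta$ is therefore contained in $I_j$.

\emph{Step 4: the remaining cycles.} If $I_j$ contains at least two critical points, counted with multiplicity, assign two of them to $j$. Otherwise it contains exactly one critical point $c_j$, which is simple.

The critical points on $\hat\bR$ cut this circle into open arcs. Call such an arc \emph{decreasing} if $f:\hat\bR\to\hat\bR$ reverses orientation on it. Since $f'$ changes sign at $c_j$, this point bounds one decreasing arc and one that is not decreasing. Let $c_j'\ne c_j$ be the other endpoint of the decreasing arc, and assign $c_j$ and $c_j'$ to $j$.

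We claim that no decreasing arc joins two different intervals. Suppose that one runs, in the positive direction, from $c\in I_j$ to $c'\in I_l$ with $l\ne j$. If it contains no pole of $f$, then it avoids $\infty$, so $c<c'$ and $f(c)>f(c')$. This is impossible, because $I_j$ then lies to the left of $I_l$ and each interval is mapped into itself. So the arc has a first pole $y\in(c,+\infty]$, and $f$ decreases to $-\infty$ as $z\uparrow y$. Since $I_j$ contains no pole, $y>\gamma_j$ and $f$ is finite on $[\gamma_j,y)$. This is~\eqref{eq:forbidden}, which was excluded. The claim follows.

Hence each $c_j'$ lies outside all the intervals $I_l$. It bounds at most two arcs, so it is assigned at most twice. If it is assigned twice, then $f$ reverses orientation on both sides of it. The local degree of $f$ there is then odd and at least three, so $c_j'$ has multiplicity at least two as a critical point.

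Every index $j$ has now received two critical points, and no critical point has been used more often than its multiplicity. Therefore $2k\le2\deg f-2\le2n-2$.
\end{proof}

\end{document}
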